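# Anytime economic dispatch under link failures: solvability and optimal round complexity

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper determines when, and how fast, generators with capacity limits can approach the optimal dispatch through feasible allocations of nonincreasing cost if their links may fail for unknown periods. We assume convex, continuously differentiable costs, a strictly feasible problem, and synchronous rounds. For symmetric failures on a known undirected graph, we consider deterministic algorithms with unlimited memory and messages. Such an anytime solution exists if and only if the initial allocation is optimal or can be improved by exchanges between neighbors, none of which raises the cost. On a class of graphs that includes large paths, cycles, and grids, we determine up to universal constants the worst-case number of rounds needed to reach a small accuracy $\epsilon$ when an initial exchange saves $\gamma\le\epsilon$. It grows as $\epsilon^{-1}\log(1+\epsilon/\gamma)$, even if no link actually fails. The algorithm attaining this bound floods the problem data. For Lipschitz gradients and a strictly feasible start, we also give an anytime algorithm that sends one number per round and converges to the optimal cost at rate $O(t^{-1/2})$ over jointly connected weight-balanced digraphs.**

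## I. Introduction

A dispatch algorithm whose iterates are sent to the generators must meet the load and respect the capacity limits at every step. If its cost also never increases, it is called *anytime*. Cherukuri and Cortés [1] designed anytime dynamics for the economic dispatch (ED) problem and gave two different guarantees under switching communication. Without capacity limits, joint connectivity over time suffices. With capacity limits, they require the network to be strongly connected at every instant. The difficulty is that a cheap generator running at capacity can pass generation between two neighbors only if both transfers happen together. One transfer alone violates its limit, and the other alone raises the cost. We ask whether any algorithm can overcome this obstacle when links are unreliable, and at what price in time.

*Literature review:* Feasible and monotone allocation procedures go back to [2], [3]. In the absence of capacity limits, they are well understood on fixed [4] and jointly connected [1], [5], [6] networks. Capacity limits are handled in [1] by a nonsmooth exact penalty, in continuous time. The barrier method of [7] keeps local constraints in discrete time on a fixed graph and converges to a neighborhood of the optimum. The violation-free methods of [8], [9] converge exactly on fixed graphs, and their concern is feasibility. Under link failures, [10] preserves the load and treats capacity limits by smooth penalties, at the price of an optimality gap. The primal-dual method of [11] allows time-varying digraphs but attains feasibility only asymptotically. To our knowledge, no earlier algorithm combines hard capacity limits, monotone cost, and exact convergence under joint connectivity. We also know of no solvability condition or complexity bound for this task that covers all algorithms.

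We borrow several ideas from other areas. The gap between pairwise and global optimality is classical in the theory of bilateral trade [12]. Our lower bounds use indistinguishable executions, as in the coordinated attack problem [13]. Our algorithms use majorization-minimization [14] and a local synchronizer [15].

*Statement of contributions:* We assume throughout convex, continuously differentiable costs, a strictly feasible problem, and a common clock. Our first contribution is a sampled version of the Laplacian-gradient dynamics of [1]. For Lipschitz gradients and a start with known positive margin, it is anytime and converges exactly over jointly connected weight-balanced digraphs (Theorem 4.2).

The other two contributions concern all deterministic algorithms on a known undirected graph with symmetric link failures. The second is a necessary and sufficient condition for an anytime solution to exist (Theorem 6.4). For strictly convex costs, it says that the optimum can be approached from a suboptimal start exactly when some pair of neighbors can initially lower the cost. One such pair suffices, even if all other units are saturated.

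The third contribution is the worst-case number of rounds needed to come within $\epsilon$ of the optimal cost (Theorem 6.5),
$$\Theta\Big(B\,\omega\,\frac{GR}{\epsilon}\log\Big(1+\frac{\epsilon}{\gamma}\Big)\Big).$$
Here every link works at least once in $B$ rounds, $G$ bounds the marginal costs, $R$ bounds the operating ranges, and $\gamma\le\epsilon$ is a saving initially available on some link. The graph parameter $\omega$ has order $n^2$ for a path with $n$ units and $n^{3/2}$ for a square grid. The formula holds for $\omega\ge n$ and $\epsilon\le GR/\max\{4,\log n\}$, over problems that admit a feasible point with margin $\epsilon/G$. The anytime property is required under all failures, and only the running time depends on $B$.

*Organization:* Section II collects graph-theoretic tools and Section III defines the model. Section IV presents the sampled dynamics. Section V proves the impossibility results and lower bounds, and Section VI gives the matching algorithm. Section VII works out an example, and Section VIII concludes.

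## II. Preliminaries

We write $\|\cdot\|_p$ for the $p$-norm on $\mathbb R^n$, $e_i$ for the $i$th unit vector, and $\mathbf 1_n$ for the vector of ones. We set $[u]^+=\max\{0,u\}$. Logarithms are natural unless a base is shown.

### A. Graph theory

All graphs have vertex set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. A digraph with weights $a_{ij}\ge0$ has Laplacian $\mathsf L$ given by $(\mathsf Ly)_i=\sum_ja_{ij}(y_i-y_j)$. It is *weight-balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case,
$$\mathbf 1_n^\top\mathsf L=0,\qquad y^\top\mathsf Ly=\tfrac12\sum_{i,j}a_{ij}(y_i-y_j)^2. \tag{1}$$

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph, whose edges we call *links*. With $\operatorname{dist}$ the hop distance, define
$$\omega=\max_{C\subset\mathcal V,\ |C|\ge n/2}\ \sum_{i}\operatorname{dist}(i,C).$$
This is a 1-norm analogue of the spread constant of [16]. One always has $\omega\ge\lfloor n/2\rfloor\ge n/3$.

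A vector $\psi\in\mathbb R^n$ is *1-Lipschitz* if $|\psi_i-\psi_j|\le1$ on every link. Let $\bar\psi$ be a median of its entries. Then $[\psi_i-\bar\psi]^+$ is at most the distance from $i$ to the set $\{j\mid\psi_j\le\bar\psi\}$, which has at least $n/2$ elements. Applying this also to $-\psi$ gives
$$\sum_i|\psi_i-\bar\psi|\le2\omega. \tag{2}$$

### B. Flows

A *flow* $\varphi$ assigns numbers $\varphi_{ij}=-\varphi_{ji}$ to the links $\{i,j\}$. Its *divergence* is the vector with entries $\sum_j\varphi_{ij}$. We write $|\varphi|_i=\sum_j|\varphi_{ij}|$.

**Lemma 2.1:** *(Routing a displacement):* If $\mathbf 1_n^\top d=0$, there is a flow with divergence $d$ such that $\sum_i|\varphi|_i\le4\omega\|d\|_\infty$ and $|\varphi|_i\le\|d\|_1$ for all $i$.

*Proof:* Take a flow with divergence $d$ that minimizes $\sum_{\{i,j\}\in\mathcal E}|\varphi_{ij}|=\frac12\sum_i|\varphi|_i$. By linear programming duality, the minimum equals the maximum of $d^\top\psi=\sum_id_i(\psi_i-\bar\psi)$ over 1-Lipschitz $\psi$. The first bound follows from (2). A minimal flow has no directed cycle, so it decomposes into simple paths of total value $\|d\|_1/2$. Each path uses at most two links at $i$, which gives the second bound. ■

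## III. Problem statement

Unit $i$ generates power $P_i\in[P_i^m,P_i^M]$ at a convex, continuously differentiable cost $f_i(P_i)$. Given a load $P_l$, the ED problem is
$$\text{minimize } f(P)=\sum_if_i(P_i)\quad\text{subject to}\quad\mathbf 1_n^\top P=P_l,\quad P^m\le P\le P^M. \tag{3}$$
We denote its feasible set by $\mathcal F$ and its optimal value by $f^*$. An *instance* consists of (3) and an initial allocation $P^0\in\mathcal F$. We fix $G,R>0$ such that $|f_i'|\le G$ on $[P^m_i,P^M_i]$ and $P_i^M-P_i^m\le R$. Thus $f$ is $G$-Lipschitz in the 1-norm.

The *margin* of unit $i$ at level $x$ is $\mu_i(x)=\min\{x-P_i^m,P_i^M-x\}$. A point of $\mathcal F$ is *strictly feasible* if all its margins are positive. We assume that such a point exists, that is,
$$\rho=\max_{P\in\mathcal F}\min_i\mu_i(P_i)>0.$$

**Lemma 3.1:** *(Creating margins):* Let $P\in\mathcal F$ and $r_1,\dots,r_n\in[0,\rho]$. There is $Z\in\mathcal F$ with $\mu_i(Z_i)\ge r_i$ for all $i$ and $\|Z-P\|_1\le2\sum_ir_i$.

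*Proof:* Project $P$ onto the box $\prod_i[P_i^m+r_i,P_i^M-r_i]$. The displacement in the 1-norm, and hence the load mismatch, is at most $\sum_ir_i$. This box meets $\mathcal F$, so the mismatch can be removed inside it by moving coordinates in one common direction. ■

### A. Algorithms under link failures

The units know a connected undirected graph $\mathcal G$ and operate in rounds $t=0,1,\dots$ A *schedule* specifies the set $\mathcal E_t\subset\mathcal E$ of links active in each round. It is *$B$-recurrent* if every link is active at least once in any $B$ consecutive rounds, and *recurrent* if this holds for some $B$.

Each unit has a state, initially determined by its own cost, limits, and $P_i^0$. In round $t$, it learns which of its links are active and receives the time-$t$ states of the units at their other ends. Its next state is an arbitrary function of this information, its own state, and $t$. Its output $P_i(t)$ is a function of its state.

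We require that $P(t)=P^0$ as long as no link has been active. This only excludes algorithms with a built-in answer, and it is automatic for algorithms that stay feasible on all instances. Indeed, without communication, the changes $P_i(t)-P_i^0$ depend on separate data and sum to zero, so none depends on the data. Starting unit $i$ at each of its limits shows that its change is zero.

**Definition 3.2:** *(Anytime solution):* An algorithm is *anytime* on an instance if, under every schedule, $P(t)\in\mathcal F$ and $f(P(t+1))\le f(P(t))$ for all $t$. It *solves* the instance if, in addition, $f(P(t))\to f^*$ under every recurrent schedule.

Every finite schedule extends to a recurrent one. It would therefore be equivalent to require the anytime property only under recurrent schedules. Since $\mathcal F$ is compact, $f(P(t))\to f^*$ means that $P(t)$ approaches the solution set of (3).

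### B. Exchanges and traps

An *exchange* over the link $\{i,j\}$ takes $P\in\mathcal F$ to a point $P+h(e_i-e_j)\in\mathcal F$. Let $\operatorname{sav}(P)\ge0$ be the largest decrease of $f$ that one exchange can achieve from $P$.

**Definition 3.3:** *(Trap):* A point $P\in\mathcal F$ is a *trap* if it is not optimal and no finite, possibly empty, sequence of cost-preserving exchanges leads from $P$ to a point with positive saving.

For strictly convex costs, the midpoint of a nontrivial cost-preserving exchange has lower cost. The traps are then exactly the suboptimal points with $\operatorname{sav}(P)=0$.

A strictly feasible point is never a trap. If its saving is zero, the marginal costs agree across every link, and so the point is optimal.

## IV. Distributed algorithmic solution over jointly connected digraphs

This section treats strictly feasible starts and allows directed communication. In round $t$, unit $i$ hears from the units $j$ with $a_{ij}(t)>0$ and knows these weights. Each digraph is weight-balanced, with Laplacian $\mathsf L_t$ and $\sum_ja_{ij}(t)\le\frac12$, and all positive weights are at least $a>0$. The model of Section III-A is recovered by giving each active link the weight $1/(2n)$.

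We assume that each $f_i'$ is $K$-Lipschitz, that $\mu_i(P_i^0)\ge s>0$ for all $i$, and that the units know $K$, $G$, and $s$. We extend $f_i$ affinely to $\mathbb R$, which preserves the bounds $G$ and $K$. For $k\ge0$, let
$$t_k=4^k-1,\qquad s_k=2^{-k}s,\qquad H_k=K+4G/s_k,$$
$$f^k(Q)=f(Q)+\frac{2G}{s_k}\sum_i\big([s_k-\mu_i(Q_i)]^+\big)^2.$$
The quantity being squared is the distance from $Q_i$ to $[P_i^m+s_k,P_i^M-s_k]$. Hence $f^k$ is separable and convex, with $H_k$-Lipschitz gradient. The *sampled Laplacian-gradient dynamics* starts at $Q(0)=P^0$ and, for $t_k\le t<t_{k+1}$, sets
$$Q(t+1)=Q(t)-H_k^{-1}\mathsf L_t\nabla f^k(Q(t)),\qquad P(t)=Q(t_k). \tag{4}$$

Each unit transmits one number per round. The variable $Q_i$ is the output that unit $i$ has committed to deliver at the next dispatch instant $t_{k+1}$. Its total cost $f(Q(t))$ may rise between dispatch instants. The key point is that each new penalty vanishes at the commitment left by the previous one.

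**Lemma 4.1:** *(Invariance and descent):* Fix $k\ge0$, and let $y(t)=\nabla f^k(Q(t))$ and $D(t)=\sum_{i,j}a_{ij}(t)(y_i(t)-y_j(t))^2$. Then $Q(t_k)\in\mathcal F$ has margins at least $s_k$. Moreover, for $t_k\le t<t_{k+1}$,

(i) $Q(t+1)\in\mathcal F$ has margins at least $s_{k+1}$;

(ii) $\|y(t+1)-y(t)\|_2^2\le D(t)/2$;

(iii) $f^k(Q(t+1))\le f^k(Q(t))-D(t)/(4H_k)$.

*Proof:* The load is preserved by (1). The claim on $Q(t_k)$ holds for $k=0$, and (i) carries it from $k$ to $k+1$, so we may assume it. Then $y(t_k)=\nabla f(Q(t_k))$, and $\|y(t_k)\|_\infty\le G$.

Each partial derivative of $f^k$ is nondecreasing and $H_k$-Lipschitz. Therefore
$$y_i(t+1)=y_i(t)-\alpha_i(t)\,(\mathsf L_ty(t))_i\quad\text{for some }\alpha_i(t)\in[0,1]. \tag{5}$$
The right-hand side is a convex combination of entries of $y(t)$, so $\|y(t+1)\|_\infty\le G$ by induction. Subtracting $f_i'$ gives $\frac{4G}{s_k}[s_k-\mu_i(Q_i(t+1))]^+\le2G$, which proves (i).

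By the Cauchy–Schwarz inequality and the degree bound, $\|\mathsf L_ty(t)\|_2^2\le D(t)/2$. Together with (5), this gives (ii). Finally, smoothness yields
$$f^k(Q(t+1))-f^k(Q(t))\le-\frac{y(t)^\top\mathsf L_ty(t)}{H_k}+\frac{\|\mathsf L_ty(t)\|_2^2}{2H_k},$$
and (iii) follows from (1). ■

**Theorem 4.2:** *(Convergence of the sampled Laplacian-gradient dynamics):* Under the assumptions of this section, $P(t)\in\mathcal F$ and $f(P(t))$ is nonincreasing for every sequence of digraphs. If the union of any $B$ consecutive digraphs is strongly connected, then for all $t\ge16B$,
$$f(P(t))-f^*\le\frac{4\Lambda}{\sqrt t},\qquad\Lambda=2nGs+n^3R^2B\Big(\frac1a+2B\Big)\Big(K+\frac{4G}{s}\Big).$$

*Proof:* Lemma 4.1 gives feasibility and
$$f(Q(t_{k+1}))\le f^k(Q(t_{k+1}))\le f^k(Q(t_k))=f(Q(t_k)).$$

For the rate, fix $k$ with $4^k\ge B$. Lemma 3.1, applied to an optimizer, provides $Z\in\mathcal F$ with $f^k(Z)=f(Z)\le f^*+2nGs_k$.

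Consider a window of $B$ rounds inside $[t_k,t_{k+1})$ that starts at $t$. Let $\mathcal D$ be the sum of $D(\tau)$ over the window, and let $\sigma=\max_iy_i(t)-\min_iy_i(t)$. Let $v_i$ be the total variation of $y_i$ over the window. By Lemma 4.1(ii), $\sum_iv_i\le\sqrt{nB\mathcal D/2}$.

Take a simple path in the union digraph from a largest to a smallest entry of $y(t)$. An edge $(i,j)$ of this path that is active in round $\tau$ satisfies
$$|y_i(t)-y_j(t)|\le|y_i(\tau)-y_j(\tau)|+v_i+v_j.$$
Summing along the path gives $\sigma\le\sqrt{n\mathcal D/a}+\sqrt{2nB\mathcal D}$. Hence $\sigma^2\le2n(a^{-1}+2B)\mathcal D$.

Let $\delta=f^k(Q(t))-f^k(Z)$. Since $\mathbf 1_n^\top(Q(t)-Z)=0$, convexity gives $\delta\le y(t)^\top(Q(t)-Z)\le nR\sigma/2$. If $\delta>0$, then by Lemma 4.1(iii) the window reduces $\delta$ by at least $\delta^2/A_k$, where
$$A_k=2n^3R^2(a^{-1}+2B)H_k.$$
While $\delta$ stays positive, $1/\delta$ thus grows by at least $1/A_k$ per window. The interval contains at least $2\cdot4^k/B$ disjoint windows, and $H_k\le2^kH_0$. Consequently,
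$$f(Q(t_{k+1}))-f^*\le2nGs_k+\frac{A_kB}{2\cdot4^k}\le2^{-k}\Lambda.$$
Given $t\ge16B$, choose $k$ with $t_{k+1}\le t<t_{k+2}$. Then $4^k>t/16\ge B$, and the claim follows. ■

## V. Fundamental limits of anytime algorithms

From here on we use the model of Section III-A. We first show that deferred action, as in (4), cannot be avoided. We then prove limits that apply to every algorithm.

### A. Necessity of deferred action

Call an algorithm *immediate* if a unit with no active link in a round keeps its output. The *round-robin* schedule activates the links one at a time in cyclic order. It is recurrent.

**Proposition 5.1:** *(Failure of immediate algorithms):* If $\mathcal G$ is not complete, there is an instance with strongly convex quadratic costs and a strictly feasible start that no immediate algorithm solves.

*Proof:* Take nonadjacent units $u$ and $v$. Let all limits be $[0,1]$ and $f_i(x)=x^2/2+b_ix$, with $b_u=4$, $b_v=2$, and $b_i=0$ otherwise. Start from $P_u^0=3/4$, $P_v^0=1/4$, and $P^0_i=1-\frac1{4(n-2)}$ otherwise. The optimizer has $P_u=0$, $P_v=3/4$, and all other entries equal to $1$.

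Under the round-robin schedule, consecutive outputs of an immediate anytime algorithm differ by an exchange. Unit $v$ has marginal cost at least $2$, and its neighbors have marginal cost at most $1$. An exchange that raises $P_v$ therefore raises the cost. Hence $P_v(t)\le1/4$ for all $t$. ■

The argument also applies to continuous-time dynamics in which isolated units stay at rest, by sampling at the switching times. In particular, the anytime convergence result of [1] for capacity limits does not extend to joint connectivity.

### B. Commitments and traps

Fix an algorithm that is anytime on the given instance, a schedule, and a horizon $T$. For $0\le t\le T$, define the *commitment* $Q(t)$ as the output at time $T$ when the schedule is followed in rounds $0,\dots,t-1$ and no link is active afterwards. Let
$$\mathcal S=\{P\in\mathcal F\mid f(P)\le f(P^0)\}.$$

**Lemma 5.2:** *(Evolution of commitments):* We have $Q(0)=P^0$, $Q(T)=P(T)$, and $Q(t)\in\mathcal S$. Moreover, for each $t<T$ and $\mathcal E'\subset\mathcal E_t$, there is $Q'\in\mathcal S$ such that

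(i) $Q_i'=Q_i(t)$ if unit $i$ has no link in $\mathcal E'$;

(ii) $Q_i'=Q_i(t+1)$ if unit $i$ has the same links in $\mathcal E'$ as in $\mathcal E_t$.

*Proof:* The two equalities follow from the definitions, and every output under any schedule lies in $\mathcal S$. Define $Q'$ like $Q(t+1)$, but with $\mathcal E'$ active in round $t$.

The executions defining $Q(t)$, $Q(t+1)$, and $Q'$ agree before round $t$ and have no communication after it. The output of unit $i$ at time $T$ is therefore determined by which of its own links are active in round $t$. ■

**Proposition 5.3:** *(No escape from traps):* If $P^0$ is a trap, every anytime algorithm has $f(P(T))=f(P^0)$ for all $T$ under the round-robin schedule.

*Proof:* By Lemma 5.2 with $\mathcal E'=\mathcal E_t$, consecutive commitments differ by an exchange, and none costs more than $f(P^0)$. Suppose one costs less. The commitments preceding the first such one form a cost-preserving sequence from $P^0$ to a point with positive saving. This is a contradiction. ■

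### C. Lower bounds on the number of rounds

A unit can relay generation only to the extent that its commitment leaves spare capacity. Spare capacity at a cheap unit is costly, and it must be paid for by savings already made. The next proof quantifies this feedback.

**Theorem 5.4:** *(Lower bound):* Let $\omega\ge n$, $B\ge1$ an integer, and $0<\gamma\le\epsilon\le GR/4$. Consider the schedule with all links active in rounds $B-1,2B-1,\dots$ and none active otherwise. There is an instance with affine costs, $\rho\ge R/4$, and $\operatorname{sav}(P^0)\ge\gamma$ on which an anytime algorithm can achieve $f(P(T))-f^*\le\epsilon$ only if
$$T\ge\frac{B\,\omega\,GR}{32\,\epsilon}\log\Big(1+\frac\epsilon\gamma\Big).$$

*Proof:* We begin by dividing the graph into layers. Let $C$ attain the maximum defining $\omega$. At most $n/2$ units lie outside $C$, so
$$\sum_i\lfloor\operatorname{dist}(i,C)/2\rfloor\ge(\omega-n/2)/2\ge\omega/4.$$
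Either the even or the odd distances contribute at least half of this sum. Accordingly, set $\psi_i=\operatorname{dist}(i,C)$ or $\psi_i=[\operatorname{dist}(i,C)-1]^+$, so that
$$\Omega=\sum_{i:\ \psi_i\text{ even}}\psi_i/2\ge\omega/8.$$
Call $\{i\mid\psi_i=\ell\}$ layer $\ell$. In both cases $\psi$ is the distance to layer $0$, which has at least $n/2$ units. Links join only equal or consecutive layers.

Next we define the instance. All limits are $[0,R]$. With $\Delta=4\epsilon/(\Omega R)$, let $f_i$ have slope $\Delta\lfloor\psi_i/2\rfloor$ on even layers and $\Delta\lfloor\psi_i/2\rfloor-G$ on odd layers. These slopes lie in $[-G,G]$, because $\lfloor\psi_i/2\rfloor\le\Omega$ and $\Delta\Omega\le G$. Units in even layers start at $R/2$. Units in odd layers start at $R$, except for one unit $u$ in layer $1$, which starts at $R-\gamma/G$.

Raising $u$ to $R$ at the expense of a neighbor in layer $0$ saves $\gamma$. The load lies in $[nR/2,3nR/4]$, so the uniform allocation shows that $\rho\ge R/4$.

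For $P\in\mathcal F$ and odd $\ell$, let
$$z_\ell(P)=\sum_{\psi_i=\ell}(R-P_i),\qquad U_\ell(P)=\sum_{\psi_i>\ell}(P_i^0-P_i).$$
Set $W(P)=\gamma+\Delta\sum_{\ell\text{ odd}}U_\ell(P)$. Exactly $\lfloor\psi_i/2\rfloor$ positive odd numbers are smaller than $\psi_i$. Therefore
$$f(P^0)-f(P)=W(P)-G\sum_{\ell\text{ odd}}z_\ell(P). \tag{6}$$

Consider the allocation that sets the odd layers to $R$, sets the even layers other than layer $0$ to zero, and shares the remaining load equally in layer $0$. It is feasible because layer $0$ has at least $n/2$ units. By (6), $f(P^0)-f^*\ge\gamma+\Delta\Omega R/2=\gamma+2\epsilon$. Thus $f(P(T))-f^*\le\epsilon$ implies
$$W(Q(T))\ge\gamma+\epsilon,\qquad\text{whereas}\qquad W(Q(0))=\gamma. \tag{7}$$

It remains to bound the growth of $W$. Commitments do not change in rounds without active links. Consider a round $t$ with all links active, and an odd $\ell$. Apply Lemma 5.2 with $\mathcal E'$ the set of links that have both ends in layers $\ge\ell$. The resulting $Q'$ agrees with $Q(t)$ below layer $\ell$ and with $Q(t+1)$ above it. Since $Q'$ and $Q(t)$ are feasible,
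$$U_\ell(Q(t+1))-U_\ell(Q(t))=\sum_{\psi_i=\ell}(Q'_i-Q_i(t))\le z_\ell(Q(t)).$$
As $Q(t)\in\mathcal S$, (6) gives $G\sum_{\ell\text{ odd}}z_\ell(Q(t))\le W(Q(t))$. Summing over odd $\ell$, we obtain
$$W(Q(t+1))\le(1+\Delta/G)\,W(Q(t)).$$
There are at most $T/B$ such rounds before time $T$. By (7), $T/B\ge(G/\Delta)\log(1+\epsilon/\gamma)$. Finally, $G/\Delta\ge\omega GR/(32\epsilon)$. ■

**Remark 5.5:** *(The price of possible failures):* For $B=1$, no link fails in the execution above. If the links were guaranteed to work, the units could flood their data and switch together to an optimizer after $n-1$ rounds. The slowdown is caused by having to remain anytime under failures that could have occurred. •

Smooth costs and a well-centered start do not remove the polynomial dependence on $1/\epsilon$.

**Proposition 5.6:** *(Lower bound for smooth costs):* On the path $1-2-3$, take limits $[0,R]$, the start $P^0=\frac R2\mathbf 1_3$, and
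$$f(P)=\frac{4\epsilon}{R}P_1+\frac K2\Big(P_2-\frac R2\Big)^2.$$
Under any schedule, an anytime algorithm can achieve $f(P(T))-f^*\le\epsilon$ only if $T\ge\frac R{16}\sqrt{K/\epsilon}$.

*Proof:* Here $f(P^0)=2\epsilon$ and $f^*=0$. Thus $|P_2-R/2|\le2\sqrt{\epsilon/K}$ on $\mathcal S$. Apply Lemma 5.2, obtaining $\mathcal E'$ from $\mathcal E_t$ by removing the link $\{2,3\}$. This gives
$$|Q_1(t+1)-Q_1(t)|=|Q_2'-Q_2(t)|\le4\sqrt{\epsilon/K}.$$
Accuracy $\epsilon$ requires $Q_1(T)\le R/4$, while $Q_1(0)=R/2$. ■

## VI. Algorithmic solution with optimal round complexity

We now present the COMMIT AND DISPATCH strategy. It shows that traps are the only obstruction and that Theorem 5.4 has the correct order.

### A. Algorithm rationale and informal description

The strategy proceeds in epochs, each with three phases.

(i) *Phase 1 (planning):* The units flood their data. Those that have heard from everyone compute the same list of transfers and the same deadline.

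(ii) *Phase 2 (commitment):* Neighbors work through the list as their links allow. They update their commitments and leave their outputs unchanged.

(iii) *Phase 3 (dispatch):* At the deadline, the commitments become the outputs, whether or not the list is finished.

The units cannot agree on how far Phase 2 has progressed. The list must therefore be safe under every partial execution. It first collects a saving on one link and spends part of it to give every unit a small margin. It then moves generation toward the optimum through these margins, and reinvests the resulting savings to double them repeatedly.

### B. The ADVANCE routine

A *program* from $P\in\mathcal F$ is a sequence of flows $\varphi^1,\dots,\varphi^N$. Each link has a counter $m_{ij}\in\{0,\dots,N\}$, initially zero and stored at both ends. The commitment of unit $i$ is
$$Q_i=P_i+\sum_j\sum_{l=1}^{m_{ij}}\varphi^l_{ij}. \tag{8}$$
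By antisymmetry, $Q$ always meets the load. Two links are *adjacent* if they share a unit. The counters follow a rule in the style of [15].

> *[ADVANCE]:* An active link increments its counter if, at the start of the round, that counter is less than $N$ and no larger than the counter of any adjacent link.

Both ends can evaluate this rule from the states they exchange. Call the counters *admissible* if adjacent ones differ by at most one. An *outcome* of the program is a vector (8) with admissible counters. The *final* outcome has all counters equal to $N$.

**Lemma 6.1:** *(Correctness of ADVANCE):*

(i) The counters are admissible under every schedule.

(ii) For admissible counters, $\kappa_i=\min_jm_{ij}$ is 1-Lipschitz, and any two counters differ by at most $n$.

(iii) From any admissible counters, $NB$ rounds of a $B$-recurrent schedule produce the final outcome.

*Proof:* A counter increases only when no adjacent counter is smaller, which preserves admissibility. For (ii), each $m_{ij}$ lies in both $\{\kappa_i,\kappa_i+1\}$ and $\{\kappa_j,\kappa_j+1\}$, and the diameter is at most $n-1$. For (iii), a link with the smallest counter increments it when next active, unless it equals $N$. The smallest counter therefore grows at least once every $B$ rounds until it reaches $N$. ■

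We build programs from *blocks*, each followed by $n$ zero flows. By Lemma 6.1(ii), no link starts a block before all links have finished the previous one.

### C. Construction of a safe program

The first block leads to a strictly feasible allocation.

**Lemma 6.2:** *(Opening block):* Let $P\in\mathcal F$, $0<\gamma\le\min\{\operatorname{sav}(P),G\rho\}$, and $\beta=\gamma/(32Gn^2)$. There is a block of at most $n$ flows whose outcomes are feasible, cost at most $f(P)$, and have positive saving. Its final outcome $Z^0$ has margins at least $\beta$ and satisfies $f(Z^0)\le f(P)-7\gamma/16$.

*Proof:* Take an exchange from $P$ to $X'$ that saves at least $\gamma$, raising unit $u$ and lowering unit $v$. Let $X$ be a point of the segment from $P$ to $X'$ with $f(X)=f(P)-\gamma/2$. Write $X'=X+h(e_u-e_v)$. Since $f$ is $G$-Lipschitz, both $X_u-P_u$ and $h$ are at least $\gamma/(4G)$. Hence $\mu_u(X_u)\ge\gamma/(4G)$.

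Choose a spanning tree rooted at $u$, and let $n_j$ be the size of the subtree rooted at $j$. The first flow is the exchange from $P$ to $X$. Flow $\ell+1$ moves each unit $j$ of depth $\ell\ge1$ by $\beta n_j$ and applies the opposite change to its parent. The move is upward if $X_j$ is at or below the midpoint of its range, and downward otherwise.

By admissibility, a unit of depth one makes its move only after the first exchange. Any deeper unit makes its move only after its parent. Let $Q$ be an outcome in which the first exchange has been made; the only other outcome is $P$. There are three kinds of units.

- A unit $j\ne u$ that has not made its move is at $X_j$.
- A unit $j\neq u$ that has made its move is displaced in the chosen direction by an amount in $[\beta,(2n_j-1)\beta]$, since its children contribute at most $(n_j-1)\beta$. Half of its range is at least $\rho\ge2n\beta$, so its margin is at least $\beta$.
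- The root is displaced by at most $(n-1)\beta$, so its margin is also at least $\beta$.

Thus $Q\in\mathcal F$. With $\delta=2n^2\beta=\gamma/(16G)$, we have $\|Q-X\|_1\le\delta$. It follows that $f(Q)\le f(P)-7\gamma/16$.

Finally, let $Q'=Q+(h-\delta)(e_u-e_v)$. It is feasible because $Q_u<Q_u'\le X_u'$ and $Q_v>Q_v'\ge X_v'$. Since $\|Q'-X'\|_1\le3\delta$,
$$f(Q)-f(Q')\ge f(X)-f(X')-4G\delta\ge\gamma/4.$$
Hence $\operatorname{sav}(Q)>0$. ■

**Proposition 6.3:** *(Safe program):* Let $P,\hat P\in\mathcal F$ and $0<\gamma\le\epsilon\le G\rho$. Suppose that $\operatorname{sav}(P)\ge\gamma$ and $f(\hat P)\le f(P)-\epsilon$. There is a program from $P$ whose outcomes are feasible, cost at most $f(P)$, and are not traps. Its final outcome costs at most $f(\hat P)+\epsilon/16$. For a universal constant $c$, its length satisfies
$$N\le c\Big(\frac{\omega GR}{\epsilon}\log\Big(1+\frac\epsilon\gamma\Big)+n\log n\Big). \tag{9}$$

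*Proof:* The program begins with the block of Lemma 6.2, which ends at $Z^0$.

We first choose waypoints from $Z^0$ toward $\hat P$. Let $\varphi^*$ be the flow of Lemma 2.1 with divergence $\hat P-Z^0$. Units that carry more of this flow need larger margins, so define
$$\pi_i=\frac1{2n}+\frac{|\varphi^*|_i}{8\omega R}.$$
By Lemma 2.1, $\sum_i\pi_i\le1$.

Let $r_j=2^j\beta$, and let $J$ be the largest integer with $32Gr_J\le\epsilon$. Then $2\le J\le\log_2(n^2\epsilon/\gamma)$. For $0\le j\le J$, set
$$\theta_j=\begin{cases}0&\text{if }j<J\text{ and }32Gr_j\le\gamma,\\ r_j/r_J&\text{otherwise,}\end{cases}\qquad Y^j=Z^0+\theta_j(\hat P-Z^0).$$
The numbers $\theta_j$ are nondecreasing, with $\theta_0=0$ and $\theta_J=1$. In both cases of the definition, convexity gives
$$f(P)-f(Y^j)\ge(1-\theta_j)\frac{7\gamma}{16}+\theta_j\epsilon\ge14Gr_j.$$
For $j\ge1$, since $r_j\pi_i\le\rho$, Lemma 3.1 provides $Z^j\in\mathcal F$ with
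$$\mu_i(Z_i^j)\ge r_j\pi_i,\qquad\|Z^j-Y^j\|_1\le2r_j,\qquad f(Z^j)\le f(P)-12Gr_j. \tag{10}$$
These bounds also hold for $Z^0=Y^0$. Moreover, $f(Z^J)\le f(\hat P)+2Gr_J\le f(\hat P)+\epsilon/16$.

Next we define the block that leads from $Z^j$ to $Z^{j+1}$, for $0\le j<J$. With $\eta_j=\theta_{j+1}-\theta_j$, (10) gives
$$d=Z^{j+1}-Z^j=\eta_j(\hat P-Z^0)+\xi,\qquad\mathbf 1_n^\top\xi=0,\qquad\|\xi\|_1\le6r_j.$$
Let $\varphi$ be the sum of $\eta_j\varphi^*$ and the flow of Lemma 2.1 with divergence $\xi$. The block consists of
$$N_j=\lceil16\eta_j\omega R/r_j\rceil+24n$$
copies of $\varphi/N_j$. By the choice of $\pi$,
$$|\varphi|_i\le\eta_j|\varphi^*|_i+6r_j\le(8\eta_j\omega R+12nr_j)\pi_i\le N_jr_j\pi_i/2. \tag{11}$$

Consider an outcome $Q$ in which all earlier blocks are complete and no later block has started. The numbers of copies executed on the links are again admissible. Let $\kappa_i\in[0,N_j]$ be their minimum at unit $i$, and let $\bar\kappa$ be a median of $\kappa$. Define
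$$\tilde Q_i=Z_i^j+\frac{\kappa_i}{N_j}d_i,\qquad\bar Q=Z^j+\frac{\bar\kappa}{N_j}d.$$

Each link at $i$ has executed $\kappa_i$ or $\kappa_i+1$ copies. By (11), $|Q_i-\tilde Q_i|\le r_j\pi_i/2$. The value $\tilde Q_i$ lies between $Z_i^j$ and $Z_i^{j+1}$, so its margin is at least $r_j\pi_i$. Thus $Q$ is strictly feasible, and in particular it is not a trap.

To bound the cost, we control how far the units have drifted apart. Since $\kappa$ is 1-Lipschitz, (2) and $|\kappa_i-\bar\kappa|\le n$ give
$$\|\tilde Q-\bar Q\|_1=\frac1{N_j}\sum_i|d_i|\,|\kappa_i-\bar\kappa|\le\frac{2\omega\eta_jR+6nr_j}{N_j}\le\frac{r_j}4.$$
Hence $\|Q-\bar Q\|_1\le r_j$. By convexity and (10), $f(\bar Q)\le f(P)-12Gr_j$. We conclude that $f(Q)<f(P)$.

It remains to count the flows. At most $\log_2(2\epsilon/\gamma)$ indices have $\eta_j\ne0$. For these, $\eta_j/r_j\le2/r_J\le128G/\epsilon$. Including the opening block and the zero flows,
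$$N\le2n+26n\log_2\frac{n^2\epsilon}{\gamma}+2^{11}\frac{\omega GR}{\epsilon}\log_2\frac{2\epsilon}\gamma.$$
Since $n\le3\omega$ and $\gamma\le\epsilon\le GR$, this implies (9). ■

### D. Algorithm: COMMIT AND DISPATCH

The parameters are the bounds $G$ and $R$, an accuracy $\epsilon_0>0$, and a positive integer $B_0$ that serves as a guess for $B$. The guess need not be correct.

Epoch $k$ starts at time $t_k$, with $t_0=0$. Write $P=P(t_k)$ and $\epsilon_k=\min\{2^{-k}\epsilon_0,G\rho\}$. The program of the epoch is selected as follows, with all choices resolved by a fixed rule.

(a) If $f(P)-f^*\le\epsilon_k$ or $P$ is a trap, the program is empty.

(b) Otherwise, if $\operatorname{sav}(P)>0$, it is the program of Proposition 6.3 with $\hat P$ an optimizer, $\epsilon=\epsilon_k$, and $\gamma=\min\{\operatorname{sav}(P),\epsilon_k\}$.

(c) Otherwise, it is a sequence of cost-preserving exchanges, one per block, that leads to a point with positive saving.

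If the program has length $N$, the deadline is $t_{k+1}=t_k+2^kB_0(n+N)$.

A unit is *informed* in epoch $k$ once it knows all costs and limits and the vectors $P(t_0),\dots,P(t_k)$. It can then compute the program and the deadline.

> **Algorithm 1: COMMIT AND DISPATCH**
>
> *Executed by:* each unit $i$, in every round.
>
> 1. Over the active links, exchange the counters and all known costs, limits, and time-stamped outputs.
> 2. On each active link whose two ends were informed at the start of the round, apply ADVANCE to the current program.
> 3. If informed when the deadline arrives, set $P_i=Q_i$ and reset the counters. Otherwise, keep $P_i$.

A unit that is uninformed at the deadline has only zero counters, so its commitment equals its output. Therefore $P(t_{k+1})$ is an outcome of the program, even if some units do not know the deadline.

**Theorem 6.4:** *(Solvability of anytime dispatch):* In the model of Section III, COMMIT AND DISPATCH is anytime on every instance. Moreover, the following are equivalent:

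(i) some algorithm solves the instance;

(ii) $P^0$ is not a trap;

(iii) COMMIT AND DISPATCH solves the instance.

*Proof:* The output is constant within an epoch. In each of the cases (a)–(c), every outcome is feasible and costs at most $f(P(t_k))$. Hence the algorithm is anytime. Proposition 5.3 shows that (i) implies (ii), and (iii) clearly implies (i).

Assume (ii). By induction, no $P(t_k)$ is a trap. In case (a) the allocation is unchanged, and in case (b) we use Proposition 6.3. In case (c), the remaining exchanges lead from any outcome to a point with positive saving.

Let the schedule be $B$-recurrent. All units are informed $(n-1)B$ rounds after the start of an epoch that lasts that long. By Lemma 6.1(iii), every epoch with $2^kB_0\ge B$ ends at its final outcome.

Suppose that $f(P(t))-f^*\ge\delta>0$ for all $t$. For large $k$, we have $2^kB_0\ge B$ and $\epsilon_k<\delta$, so case (a) does not occur. Such an epoch of type (c) is followed by one of type (b). Such an epoch of type (b) ends with gap at most $\epsilon_k/16<\delta$, a contradiction. By monotonicity, $f(P(t))\to f^*$. ■

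Fix $\mathcal G$, $B$, $G$, $R$, and $0<\gamma\le\epsilon\le GR/4$. Consider the instances with $\operatorname{sav}(P^0)\ge\gamma$ and $\rho\ge\epsilon/G$. Let $T^*$ be the least $T$ for which some algorithm is anytime on all of them and achieves $f(P(T))-f^*\le\epsilon$ on each, under every $B$-recurrent schedule.

**Theorem 6.5:** *(Round complexity of anytime dispatch):* Let
$$\Phi=B\,\omega\,\frac{GR}{\epsilon}\log\Big(1+\frac\epsilon\gamma\Big).$$
There is a universal constant $c'$ such that $T^*\le c'(\Phi+Bn\log n)$ on every connected graph. If $\omega\ge n$, then $T^*\ge\Phi/32$. If, in addition, $\epsilon\le GR/\log n$, then $T^*=\Theta(\Phi)$ with universal constants.

*Proof:* Run COMMIT AND DISPATCH with $\epsilon_0=\epsilon$ and $B_0=B$. Either the initial gap is at most $\epsilon$, or the first epoch has type (b) and reaches its final outcome. That epoch lasts $B(n+N)$ rounds. The right-hand side of (9) decreases in $\gamma$, so the upper bound follows.

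The instance of Theorem 5.4 has $\rho\ge R/4\ge\epsilon/G$, which gives the lower bound. Under the last condition, $n\log n\le\omega GR/\epsilon$, and hence $Bn\log n\le\Phi/\log2$. ■

**Remark 6.6:** *(Nonsmooth costs):* In this section, differentiability is used only to show that strictly feasible points are not traps. Neither the anytime property nor the analysis of the first epoch needs this fact. Theorem 6.5 therefore holds for all convex $G$-Lipschitz costs, including piecewise linear ones. •

## VII. Example

Consider the path $1-2-3$ with limits $[0,1]$, load $2$, and $f(P)=(1+\Delta)P_1+P_3$, where $\Delta>0$. The middle unit generates at no cost, and the optimizer is $(0,1,1)$. Let $P^0=(1,1-z,z)$ with $0\le z<1$.

*1) Saturated start:* For $z=0$, no nontrivial exchange is feasible over $\{1,2\}$, and every nontrivial exchange over $\{2,3\}$ raises the cost. Thus $P^0$ is a trap, and no algorithm solves the instance.

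*2) Small spare capacity:* Let $z>0$, and let the two links alternate. An immediate anytime algorithm can never raise $P_3$, so its gap stays at least $\Delta(1-z)$.

Commitments can do better. Suppose unit 2 has spare capacity $x$. Moving $x$ from unit 1 to unit 2 saves $(1+\Delta)x$. This pays for moving $(1+\Delta)x$ from unit 2 to unit 3, or as much as unit 3 can still take. Until that last limit is met, each pair of exchanges multiplies the spare capacity by $1+\Delta$, and the cost never exceeds $f(P^0)$. The commitment reaches the optimizer after
$$\Big\lceil\frac{\log(1+\Delta/z)}{\log(1+\Delta)}\Big\rceil$$
uses of the link $\{1,2\}$. For $\Delta=10^{-2}$ and $z=10^{-4}$, this number is $464$. The argument of Theorem 5.4, with $W(Q)=z+\Delta(1-Q_1)$, shows that no anytime algorithm reaches the optimizer with fewer activations of that link.

## VIII. Conclusions

We have characterized the initial allocations from which anytime economic dispatch is possible under symmetric link failures of unknown duration. On graphs with $\omega\ge n$ and for small accuracies, we have also determined its worst-case round complexity up to universal constants. Algorithms that act only over currently active links cannot solve the problem in general. Commitments that take effect at a common instant can, and they also yield a scalar-message algorithm for smooth costs and strictly feasible starts over jointly connected weight-balanced digraphs.

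Several questions remain open. The optimal algorithm floods the problem data, and we do not know whether anonymous units with short messages can match it. The $O(t^{-1/2})$ rate of the sampled dynamics is not shown to be optimal, since Proposition 5.6 only excludes uniform rates faster than $t^{-2}$. Our bounds need not match on graphs with $\omega<n$, and the solvability condition does not cover directed networks. All our algorithms assume a common clock and neglect ramp limits.
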